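# Finite Convex Integration by Elimination

Claude

*Autonomous unpublished manuscript*

Lambert, Crouzeix, Nguyen and Strodiot proved that a finite cyclically monotone family $\{(x_i,x_i^*)\}$ has a least and a greatest lower semicontinuous convex antiderivative with a prescribed value at one of the points $x_i$. We give a short proof of this theorem, with its explicit formulas, in which a single induction yields both functions. It uses neither suprema over chains nor duality.

## 1. Introduction

Let $X$ be a real normed space, for example $\mathbb{R}^n$, and let $X^*$ be its dual. The data are a number $\lambda_0$ and finitely many pairs $(x_i,x_i^*)\in X\times X^*$, indexed by $I=\{0,1,\dots,p\}$. The points $x_i$ need not be distinct. The problem is the following:

$$\text{Find } f:X\to\mathbb{R}\cup\{+\infty\}, \text{ convex and lsc, with } f(x_0)=\lambda_0 \text{ and } x_i^*\in\partial f(x_i)\ \ \forall\, i\in I.$$

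Here lsc stands for lower semicontinuous, and $x_i^*\in\partial f(x_i)$ means that $f(x_i)$ is finite and

$$f(x_i)+\langle x_i^*,x-x_i\rangle\le f(x)\quad\forall\,x\in X. \tag{1}$$

Let $\mathcal F$ be the set of solutions. Lambert, Crouzeix, Nguyen and Strodiot [1, Theorems 3.4, 4.3 and 4.5] showed that, for cyclically monotone data, $\mathcal F$ has a least element $f^-$ and a greatest element $f^+$, and they gave a finite formula for each.

Their construction of $f^-$ starts from the function of Rockafellar [2, Theorem 24.8], a supremum over chains of indices, and analyses the optimal chains. They reach $f^+$ through the inverse family, Fenchel conjugation and linear programming duality. A shorter route can be assembled from later work. Rockafellar's function is a solution (Bartz and Reich [3, Theorem 4.3]), and it is the least one (see Figalli, Kim and McCann [4, Lemma A.1]). The upper envelope of all solutions is again a solution, and it can be described as a biconjugate [3, Theorem 3.2]. This route still needs separate arguments for existence, for minimality, for maximality and for the formula for $f^+$.

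In our proof the values $f(x_1),\dots,f(x_p)$ are chosen one after another. Each ranges over a nonempty interval whose endpoints are nondecreasing functions of the earlier values. Always choosing the left endpoint gives $f^-$, and always choosing the right endpoint gives $f^+$. Existence, minimality and maximality are thus proved together. The tools are classical and are credited where they appear. Only their arrangement into this proof is offered as new.

Section 2 states the hypothesis. The proof occupies Sections 3 and 4, where we find first the values and then the functions. It invokes none of the results just quoted. Section 5 restates the proof as an algorithm.

Vectors are compared componentwise and functions pointwise, and $\operatorname{co}$ denotes the convex hull.

## 2. Cyclic monotonicity

The hypothesis involves only the numbers

$$c_{ij}=\langle x_i^*,x_j-x_i\rangle,\qquad i,j\in I. \tag{2}$$

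For the induction, we state it for an arbitrary matrix.

**Definition 2.1.** A *cyclic sum* of a real matrix $c=(c_{ij})_{i,j\in I}$ is a number $c_{j_0j_1}+c_{j_1j_2}+\dots+c_{j_kj_0}$, where $k\ge0$ and indices may be repeated. The matrix satisfies Condition (CM) if all its cyclic sums are nonpositive. The family $\{(x_i,x_i^*)\}_{i\in I}$ is *cyclically monotone* if the matrix (2) satisfies (CM).

To a matrix $c$ we attach the system, with unknown $t\in\mathbb{R}^I$,

$$t_0=\lambda_0,\qquad t_i+c_{ij}\le t_j\quad\forall\,i,j\in I. \tag{$S_c$}$$

If $(S_c)$ has a solution, then summing its inequalities around a cycle gives (CM).

## 3. Construction of the extreme values

**Proposition 3.1.** *If a real matrix $c=(c_{ij})_{0\le i,j\le p}$ satisfies (CM), then $(S_c)$ has a least solution $\lambda$ and a greatest solution $\mu$.*

**Proof.** We use induction on $p$. The inequalities with $i=j$ hold automatically, since $c_{ii}$ is a cyclic sum. This settles the case $p=0$. For $p\ge1$, the remaining inequalities that contain $t_p$ say that

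$$\max_{i<p}\,(t_i+c_{ip})\ \le\ t_p\ \le\ \min_{j<p}\,(t_j-c_{pj}). \tag{3}$$

This interval is nonempty exactly when $t_i+c_{ip}+c_{pj}\le t_j$ for all $i,j<p$. Accordingly, put

$$c'_{ij}=\max\{c_{ij},\ c_{ip}+c_{pj}\},\qquad i,j<p.$$

The solutions of $(S_c)$ are then precisely the solutions $(t_0,\dots,t_{p-1})$ of $(S_{c'})$, each completed by any point of its nonempty interval (3).

Every cyclic sum of $c'$ is a cyclic sum of $c$: insert $p$ between consecutive indices $i,j$ whenever $c'_{ij}\ne c_{ij}$. By induction, $(S_{c'})$ has a least and a greatest solution. Complete the first by the left endpoint of (3) and the second by the right endpoint. Since both endpoints are nondecreasing in $t_0,\dots,t_{p-1}$, we obtain the least and the greatest solution of $(S_c)$. $\square$

The passage from $c$ to $c'$ is a step of Fourier–Motzkin elimination (see Schrijver [5, Section 12.2]). For difference constraints it appears, as directional path consistency, in Dechter, Meiri and Pearl [6], who describe the extreme solutions by shortest paths. The link between such constraints and finite convex integration is noted by Lucet [7].

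The closest argument we know for cyclically monotone sets is the existence proof of Artstein-Avidan, Sadovsky and Wyczesany [8, Section 3.2]. It also extends a solution through the interval (3), but it first replaces each $c_{ij}$ by a supremum over chains. For finite families, the induction above makes that step unnecessary.

## 4. Construction of the minimal and maximal functions

From now on, $c$ is the matrix (2). For $t\in\mathbb{R}^I$ and $x\in X$, set

$$L_t(x)=\max_{i\in I}\,[\,t_i+\langle x_i^*,x-x_i\rangle\,],$$

$$U_t(x)=\min\Big\{\sum_{j\in I} r_jt_j\ :\ r_j\ge0,\ \sum_{j\in I} r_j=1,\ \sum_{j\in I} r_jx_j=x\Big\},$$

with $\min\emptyset=+\infty$. Both expressions are nondecreasing in $t$. The function $L_t$ is finite, convex and continuous. The epigraph of $U_t$ is the sum of the compact convex set $\operatorname{co}\{(x_j,t_j):j\in I\}$ and the closed ray $\{0\}\times[0,+\infty)$. Hence $U_t$ is convex and lsc, with domain $\operatorname{co}\{x_j:j\in I\}$.

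**Lemma 4.1.**

i) *If $t$ solves $(S_c)$, then $L_t,U_t\in\mathcal F$ and $L_t(x_i)=U_t(x_i)=t_i$ for all $i\in I$.*

ii) *If $f\in\mathcal F$, then $t=(f(x_i))_{i\in I}$ solves $(S_c)$ and $L_t\le f\le U_t$.*

**Proof.** i) If $x=\sum_j r_jx_j$ is a convex combination, then for each $i$,

$$t_i+\langle x_i^*,x-x_i\rangle=\sum_j r_j\,(t_i+c_{ij})\le\sum_j r_jt_j.$$

Therefore

$$t_i+\langle x_i^*,x-x_i\rangle\le L_t(x)\le U_t(x)\quad\forall\,x\in X,\ i\in I. \tag{4}$$

The choice $r_i=1$ gives $U_t(x_i)\le t_i$, so all three terms of (4) equal $t_i$ at $x=x_i$. Thus (4) is the subgradient inequality (1) for both functions, and both take the value $t_0=\lambda_0$ at $x_0$.

ii) Inequality (1) says that $L_t\le f$, and at $x=x_j$ it gives the inequalities of $(S_c)$. The bound $f\le U_t$ is Jensen's inequality. $\square$

The interpolant $L_t$ is standard and occurs in the proof of [1, Proposition 3.5]. The bounds in ii) are those of [3, Theorem 3.2], where the upper one is written as a biconjugate. Inequality (4) lets us treat the two interpolants together, without conjugation.

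The theorem of [1] follows, along with the linear programming descriptions given in its Propositions 3.5 and 4.4.

**Theorem 4.2.** *Let the finite family $\{(x_i,x_i^*)\}_{i\in I}$ be cyclically monotone, and let $\lambda$ and $\mu$ be given by Proposition 3.1. Then the functions $f^-=L_\lambda$ and $f^+=U_\mu$ have the following properties:*

i) *$f^-,f^+\in\mathcal F$, with $f^-(x_i)=\lambda_i$ and $f^+(x_i)=\mu_i$ for all $i\in I$;*

ii) *$f^-\le f\le f^+$ for every $f\in\mathcal F$;*

iii) *$f^-$ is finite and continuous on $X$, and $\operatorname{dom}(f^+)=\operatorname{co}\{x_i:i\in I\}$;*

iv) *$\lambda$ is the unique minimizer, and $\mu$ the unique maximizer, of $\sum_{i\ne0}t_i$ subject to $(S_c)$.*

*Conversely, if $\mathcal F$ is nonempty, the family is cyclically monotone.*

**Proof.** Property i) is Lemma 4.1 i). Let $f\in\mathcal F$ and $t=(f(x_i))_{i\in I}$. By Lemma 4.1 ii), $t$ solves $(S_c)$, so $\lambda\le t\le\mu$ and

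$$L_\lambda\le L_t\le f\le U_t\le U_\mu.$$

This is ii). Property iii) holds for every $L_t$ and $U_t$, and iv) holds because $\lambda$ and $\mu$ are the least and the greatest solution. For the converse, any $f\in\mathcal F$ provides a solution of $(S_c)$, which forces (CM) by Section 2. $\square$

**Remark 4.3.** In [1], $f^+$ is obtained from the least solution $h^-$ of the problem with data $(x_i^*,x_i)$ and value $\langle x_0^*,x_0\rangle-\lambda_0$ at $x_0^*$. The relation between the two functions, which we did not need, can now be read off. The substitution $s_i=\langle x_i^*,x_i\rangle-t_i$ reverses the order and turns $t_i+c_{ij}\le t_j$ into

$$s_j+\langle x_i^*-x_j^*,x_j\rangle\le s_i.$$

This is the system of the inverse family. Hence that family is cyclically monotone exactly when the original one is. In that case $h^-(x_i^*)=\langle x_i^*,x_i\rangle-\mu_i$, as stated in [1, Theorem 4.3], and

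$$h^-(x^*)=\max_{i\in I}\,[\langle x^*,x_i\rangle-\mu_i]=(f^+)^*(x^*).$$

**Remark 4.4.** The induction requires $I$ to be finite, as it is in [1]. The chain constructions of [2], [3] and [8] also apply to infinite families, which are not treated here.

## 5. An algorithm

Unwinding the induction gives one procedure that tests (CM) and computes both $\lambda$ and $\mu$. It starts from the matrix (2).

**Step 1: Elimination.** For $k=p,p-1,\dots,1$ and all $i,j<k$, replace $c_{ij}$ by $\max\{c_{ij},\,c_{ik}+c_{kj}\}$.

**Step 2: Test.** If $c_{kk}>0$ for some $k\in I$, stop: the family is not cyclically monotone.

**Step 3: Substitution.** Set $\mu_0=\lambda_0$ and, for $k=1,\dots,p$,

$$\lambda_k=\max_{i<k}\,(\lambda_i+c_{ik}),\qquad \mu_k=\min_{j<k}\,(\mu_j-c_{kj}).$$

After Step 1, the entries $c_{ij}$ with $\max\{i,j\}=k$ are those of the reduced matrix on $\{0,\dots,k\}$. Under (CM) every reduced matrix satisfies (CM), so the test is passed. Conversely, the description of the solutions by (3) requires only that the last diagonal entry be nonpositive. So if the test is passed, Step 3 returns the least and the greatest solution of the original system, and (CM) holds. Step 1 makes $p(p+1)(2p+1)/6$ updates, and the other steps take $O(p^2)$ operations.

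**Example 5.1.** Take $X=\mathbb{R}$, $\lambda_0=0$ and the pairs $(0,0),(2,2),(1,1)$, in this order. The successive intervals are

$$1\le t_1\le3,\qquad \max\{0,\,t_1-2\}\le t_2\le\min\{1,\,t_1-1\}.$$

Thus $\lambda=(0,1,0)$ and $\mu=(0,3,1)$. We get $f^-(x)=\max\{0,\,x-1,\,2x-3\}$, while $f^+(x)=\max\{x,\,2x-1\}$ on $[0,2]$ and $f^+=+\infty$ elsewhere.
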